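# The Approximability of Vertex-Attribute-Constrained Densest $k$-Subgraph on Graphs of Bounded Pathwidth and Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Dense subgraph mining is often required to return a subgraph in which several groups of vertices are represented. The Vertex-Attribute-Constrained Densest $k$-Subgraph (VAC-D$k$S) problem of Lu, Sidiropoulos, and Konar imposes a quota for each group. It is at least as hard as the classical Densest $k$-Subgraph (D$k$S) problem, but this says nothing on graphs of bounded treewidth, where D$k$S is solvable exactly in polynomial time. We study these graphs when the width $t$ is fixed, the edge weights are non-negative, and the number of groups is part of the input. We prove that VAC-D$k$S is NP-hard to approximate within $\Omega(\sqrt t)$ at pathwidth $t$, and within $\Omega(t/\log^4t)$ at treewidth $t$, even on unweighted bipartite graphs. We also give randomized polynomial-time algorithms with ratios $O(\sqrt t)$ and $O(t\sqrt{\log\log t/\log t})$, respectively. Hence, unless NP $=$ RP, the optimal ratio is $\Theta(\sqrt t)$ for pathwidth and $t/(\log t)^{\Theta(1)}$ for treewidth.

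## 1 Introduction

Finding a small, well-connected set of vertices is a basic task in graph mining. Its standard size-controlled form is the *Densest $k$-Subgraph* (D$k$S) problem (Feige et al., 2001). On general graphs, Bhaskara et al. (2010) obtained an $O(n^{1/4+\epsilon})$-approximation, and there is strong evidence that good approximations are impossible (Manurangsi, 2017; see also arXiv:2612.14509).

Graph structure removes this difficulty. Dynamic programming solves D$k$S exactly on graphs of bounded treewidth (Bourgeois et al., 2013), and the technique of Baker (1994) then gives an approximation scheme on planar graphs.

Lu et al. (2025) introduced the *Vertex-Attribute-Constrained Densest $k$-Subgraph* (VAC-D$k$S) problem, which requires a prescribed number of vertices from each attribute group. They showed that the tight continuous relaxation of D$k$S and the iteration cost of its Frank–Wolfe algorithm both extend to the new problem. Their hardness result, Theorem 1, holds because D$k$S is a special case. It therefore leaves open how much hardness the attribute constraints themselves create.

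We answer this question on graphs where D$k$S contributes no hardness at all. Table 1 summarizes the results.

**Table 1:** Approximation ratios in polynomial time, for fixed $t$ and an unrestricted number of groups.

| Graph class | D$k$S | VAC-D$k$S: NP-hard | VAC-D$k$S: achieved in expectation |
|---|---|---|---|
| Planar | $1+\epsilon$ | $7/4$ | $O(1)$ |
| Pathwidth $t$ | exact | $\Omega(\sqrt t)$ | $O(\sqrt t)$ |
| Treewidth $t$ | exact | $\Omega(t/\log^4t)$ | $O(t\sqrt{\log\log t/\log t})$ |

### 1.1 Related Work: Group Constraints on Structured Graphs

Earlier work on attribute-constrained dense subgraphs mainly maximizes the average degree without fixing the size (Anagnostopoulos et al., 2020; Miyauchi et al., 2023). When exactly one vertex is chosen per group, VAC-D$k$S is a binary constraint satisfaction problem whose variables are the groups. Such problems are easy when the graph on the *variables* has bounded treewidth. Here the width restriction concerns the input graph, and the groups are arbitrary.

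Two known results give constant lower bounds on simple graphs. Maximum coverage (Feige, 1998) gives a factor of $e/(e-1)-\epsilon$ on star forests. The covering problem of Cardinal & Dumeunier (2008) with parameter $p=1$ has threshold $2$, and corresponds to VAC-D$k$S on disjoint unions of cliques. On the algorithmic side, Feldman & Izsak (2014) give a ratio linear in the maximum degree, which bounded treewidth does not control. We know of no earlier lower bound that tends to infinity with the width.

Our methods are closest to work on the Group Steiner Tree problem. Composing covering instances along a tree, and analyzing the result as a critical branching process, are ideas of Halperin & Krauthgamer (2003) and Halperin et al. (2007). Lemma 3 is an analogue of the conductance bound for percolation on trees (Lyons, 1992). Our rounding modifies that of Garg et al. (2000), which Chalermsook et al. (2017) applied to trees of dynamic programming states. In those problems a path is useful only when all of it is selected. In VAC-D$k$S a partly selected path also earns value, and both the upper and the lower bounds must account for this.

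The tournament in Section 3.3 follows the merge-and-reduce pattern of streaming algorithms (Munro & Paterson, 1980; Agarwal et al., 2013). The reductions in Section 4.2 are related to fractional treedepth-fragility (Dvořák & Sereni, 2020), and one of them uses multiplicative reweighting (Arora et al., 2012).

### 1.2 Our Contributions

We prove the following for every fixed width $t$.

- VAC-D$k$S is NP-hard to approximate within any factor below $\sqrt t/4$ on graphs of pathwidth $t$, for $t>16$.
- At treewidth $t$ the factor rises to $\Omega(t/\log^4t)$. Sparsity alone gives a ratio of $O(t)$, so a tree decomposition can improve on it by at most a polylogarithmic factor, unless P $=$ NP.
- Up to constants, both lower bounds hold for the continuous relaxation of Lu et al. (2025). They therefore limit every polynomial-time method for that relaxation.
- For non-negative weights, randomized LP rounding matches the pathwidth bound up to a constant. It also shows that the logarithmic loss in the treewidth bound cannot be removed entirely, unless NP $=$ RP.

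### 1.3 Notation

We write $[n]=\{1,\dots,n\}$ and use bold letters for vectors and matrices. Logarithms written $\log$ have base two. The optimal value of an instance is $\mathrm{OPT}$. An $\alpha$-approximation returns a feasible solution of value at least $\mathrm{OPT}/\alpha$, in expectation if it is randomized. A maximum over an empty set is zero.

## 2 Problem Statement

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple graph on $n$ vertices with non-negative weighted adjacency matrix $\boldsymbol A=(a_{uv})$.

**Definition 1** (VAC-D$k$S; Lu et al., 2025). The input consists of $\mathcal G$, a partition of $\mathcal V$ into groups $\mathcal C_1,\dots,\mathcal C_r$, integer quotas $0\le k_i\le|\mathcal C_i|$, and an integer $k$ with $\sum_ik_i\le k\le n$. A set $\mathcal X$ is feasible if $|\mathcal X|=k$ and $|\mathcal X\cap\mathcal C_i|\ge k_i$ for all $i$. The goal is to maximize the edge weight induced by a feasible set.

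The associated continuous problem is

$$
\max\Big\{\boldsymbol x^{\mathsf T}(\boldsymbol A+\lambda\boldsymbol I)\boldsymbol x:\ \boldsymbol x\in[0,1]^n,\ \sum_vx_v=k,\ \sum_{v\in\mathcal C_i}x_v\ge k_i\ \ \forall i\Big\}. \tag{1}
$$

If $\lambda$ is at least the largest edge weight, then (1) has an integral maximizer (Lu et al., 2025, Corollary 1). Its value is then $2\,\mathrm{OPT}+\lambda k$.

A *tree decomposition* assigns a bag of vertices to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a non-empty subtree. The *treewidth* is the least possible size of the largest bag, minus one. For *pathwidth*, the tree must be a path.

An *elimination forest* is a rooted forest on $\mathcal V$ in which every edge of $\mathcal G$ joins a vertex to one of its ancestors. Its depth is the largest number of vertices on a path from a root, and the least possible depth is the *treedepth*. Treedepth at most $t+1$ implies pathwidth at most $t$: use the root-to-leaf paths, in depth-first order, as bags.

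If both the width and $r$ are fixed, dynamic programming with one counter per group solves VAC-D$k$S exactly. Throughout, $r$ is part of the input.

## 3 Main Theoretical Results

**Theorem 1.** *For every fixed $t$ and every $1\le\alpha<\sqrt t/4$, it is NP-hard to $\alpha$-approximate VAC-D$k$S on unweighted bipartite graphs of treedepth at most $t+1$, and hence on graphs of pathwidth at most $t$.*

**Theorem 2.** *For every fixed $t\ge6$ and every $1\le\alpha<t/(800\log^4t)$, it is NP-hard to $\alpha$-approximate VAC-D$k$S on unweighted bipartite graphs of treewidth at most $t$.*

Both reductions start from the following form of the hardness of maximum coverage.

**Lemma 1** (Feige, 1998; Feige et al., 2004). *Fix $\epsilon>0$. Given a universe $\mathcal U$, an integer $\kappa$, and a family $\mathcal S$ of subsets of $\mathcal U$, each of size $|\mathcal U|/\kappa$, it is NP-hard to distinguish the following cases.*

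- *YES: some $\kappa$ members of $\mathcal S$ partition $\mathcal U$.*
- *NO: for every $x$, any $x$ members of $\mathcal S$ cover at most a fraction $1-e^{-x/\kappa}+\epsilon$ of $\mathcal U$.*

Feige et al. (2004) state the NO case with the bound $1-(1-1/\kappa)^x+\epsilon$ for all $x\le c_0\kappa$, where $c_0$ is any fixed constant. The form above follows by applying their statement with $\epsilon/2$ and $e^{-c_0}\le\epsilon$. Here $\kappa$ may be assumed large, since instances with bounded $\kappa$ can be decided by enumeration. We may also assume that $\mathcal S$ covers $\mathcal U$.

### 3.1 Construction of the Hard Instances

We compose $T$ copies of the coverage instance along a tree. A schedule determines which levels of this tree are kept in the bags.

**Definition 2** (Schedule). A schedule with $T$ levels and degree $\ell$ consists of integers $0\le N_1\le\dots\le N_T\le N$ and, for each $\omega\in\{0,1\}^N$, subsets $\mathcal B_1(\omega),\dots,\mathcal B_T(\omega),\mathcal B_*(\omega)$ of $[T]$ with the following properties.

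1. $\mathcal B_i(\omega)$ depends only on the first $N_i$ bits of $\omega$, denoted $\omega^{(i)}$.
2. $i\in\mathcal B_i(\omega)\subseteq\mathcal B_{i-1}(\omega)\cup\{i\}$, where $\mathcal B_0(\omega)=\emptyset$.
3. $\mathcal B_*(\omega)\subseteq\mathcal B_T(\omega)$ and $|\mathcal B_*(\omega)|=\ell$.

Its *memory* is $\max_{i,\omega}|\mathcal B_i(\omega)|$.

A schedule and a coverage instance define the following VAC-D$k$S instance.

- **Internal vertices.** Level $i\in[T]$ consists of all tuples $(\omega^{(i)};S_1,\dots,S_i)$ with $S_j\in\mathcal S$. Each level is one group, with quota $2^{N_i}\kappa^i$.
- **Terminals.** Each pair $(\omega,\boldsymbol u)\in\{0,1\}^N\times\mathcal U^T$ has a group with quota one. Its vertices are the tuples $(\omega,\boldsymbol u;S_1,\dots,S_T)$ with $u_j\in S_j\in\mathcal S$ for all $j$.
- **Edges.** Such a terminal is adjacent to $(\omega^{(i)};S_1,\dots,S_i)$ for each $i\in\mathcal B_*(\omega)$. All edges have weight one.

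We let $k$ be the sum of the quotas, so a feasible set meets every quota exactly. Let $Q=2^N|\mathcal U|^T$ be the number of terminal groups. For a fixed schedule, the construction takes polynomial time. Taking prefixes arranges the vertices in a forest, with the terminals directly below level $T$.

Fix a feasible set, and call its vertices *selected*. The *trace* $\operatorname{tr}(v)\subseteq[T]$ of an internal vertex $v$ is the set of levels at which the path from the root to $v$, including $v$, has a selected vertex.

Draw $(\omega,\boldsymbol u)$ uniformly at random. A vertex of level $i$ is *visible* if its bit string is $\omega^{(i)}$ and its sets satisfy $u_j\in S_j$ for all $j\le i$. This has probability $2^{-N_i}\kappa^{-i}$. Hence the set $\mathcal Y$ of selected visible internal vertices satisfies

$$
\mathbb E|\mathcal Y|=T. \tag{2}
$$

**Lemma 2.** *The graph is bipartite, its treedepth is at most $T+1$, and its treewidth is at most the memory of the schedule. Moreover, $k\le3Q$. In the YES case, $\mathrm{OPT}=\ell Q$. In either case, the number of edges induced by the selected set is at most*

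$$
Q\cdot\mathbb E\max_{v\in\mathcal Y}|\operatorname{tr}(v)\cap\mathcal B_*(\omega)|. \tag{3}
$$

*Proof.* See Appendix A. ∎

### 3.2 The Lower Bound for Pathwidth

In the NO case, each selected vertex on a path causes a loss in coverage. A solution can reduce this loss by spreading its vertices over many paths, but (2) limits how far it can do so. The next lemma quantifies the trade-off.

**Lemma 3.** *In the NO case with $\epsilon\le1/(2T^2)$, every feasible set satisfies*

$$
\Pr\Big[\max_{v\in\mathcal Y}|\operatorname{tr}(v)|\ge d\Big]\le\frac{4T}{d^2}\qquad\text{for all }d\in[T].
$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 1.* Use the *full schedule*, with $N=0$, $\mathcal B_i=[i]$ and $\mathcal B_*=[T]$, and take $T=t$. In the YES case, $\mathrm{OPT}=tQ$. In the NO case, Lemmas 2 and 3 give

$$
\mathrm{OPT}\le Q\int_0^\infty\min\{1,4t/x^2\}\,dx=4\sqrt t\,Q.
$$

The gap is therefore at least $\sqrt t/4$. ∎

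### 3.3 The Lower Bound for Treewidth

Bounded treewidth allows many more levels than the width. We take $T=\ell^3$ and join each terminal to a sparse random set of $\ell$ levels, which a short trace will mostly miss. The difficulty is that the schedule must discard levels early to keep its memory small. A solution sees these decisions and can adapt to them. We discard levels gradually enough that adaptation gains only a polylogarithmic factor.

Let $\ell\ge2$ be a power of two, and put $T=\ell^3$ and $H=2\log\ell$. For $0\le s\le H$, partition $[T]$ into consecutive *blocks of height $s$*, each of length $2^s\ell$.

Every block $\mathcal I$ has a list $\mathcal W_{\mathcal I}$ of $\ell$ *winners*. At height zero, these are its elements. A block of positive height owns $\ell$ bits of $\omega$. Its $j$-th bit decides whether its $j$-th winner is the $j$-th winner of its left half or of its right half.

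Order the bits by the right endpoints of their blocks, and let $\omega^{(i)}$ consist of the bits of all blocks contained in $[i-1]$. The set $\mathcal B_i$ consists of

- the winners of the maximal blocks contained in $[i-1]$, and
- the elements of $[i]$ in the height-zero block containing $i$.

Finally, let $\mathcal B_*=\mathcal W_{[T]}$. Every winner of a block of positive height is a winner of one of its halves, so Definition 2 holds. There are at most $H$ maximal blocks in $[i-1]$, so the memory is at most $(H+1)\ell$. We call this the *tournament schedule*.

**Lemma 4.** *For the tournament schedule, in the NO case with $\epsilon\le1/(2T^2)$, we have $\mathrm{OPT}\le10H^3Q$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 2.* Let $\ell$ be the largest power of two with $(2\log\ell+1)\ell\le t$. Then $\ell\ge2$, and maximality gives $t<2\ell(2\log\ell+3)\le10\ell\log t$. By Lemmas 2 and 4, the treewidth is at most $t$ and the gap is at least

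$$
\frac{\ell}{80\log^3\ell}\ge\frac{t}{800\log^4t}.\qquad∎
$$

### 3.4 Consequences for the Relaxation and for Planar Graphs

**Corollary 1.** *Let $t$ be fixed and sufficiently large. On unweighted graphs with $\lambda=1$, the value of (1) is NP-hard to approximate within $\Omega(\sqrt t)$ at pathwidth $t$, and within $\Omega(t/\log^4t)$ at treewidth $t$.*

*Proof.* The value of (1) is $2\,\mathrm{OPT}+k$, and $k\le3Q$. Adding $k$ changes each of the two gaps by at most a constant factor. ∎

**Corollary 2.** *It is NP-hard to $7/4$-approximate VAC-D$k$S on unweighted planar graphs of treewidth at most two.*

*Proof.* See Appendix D. ∎

## 4 Algorithms for VAC-D$k$S

We first restate the constraints using $k$ *slots*. For each $i$, there are $k_i$ slots that accept the vertices of $\mathcal C_i$. The remaining slots accept every vertex. A *placement* puts at most one accepted vertex in each slot, and its value is the weight induced by the set of placed vertices.

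Every feasible set comes from a placement. Conversely, the set $\mathcal X$ of placed vertices satisfies $\sum_i\max\{k_i,|\mathcal X\cap\mathcal C_i|\}\le k$. It can therefore be extended to a feasible set, and this does not reduce its value. It suffices to approximate the best placement, and we do so for arbitrary sets of accepted vertices.

### 4.1 The Colored Rounding Algorithm

**Relaxation:** Suppose that an elimination forest of depth at most $d$ is given. A *state* is a sequence

$$
h=((v_1,j_1),\dots,(v_s,j_s))
$$

in which $v_i$ is a proper ancestor of $v_{i+1}$, the slots $j_i$ are distinct, and slot $j_i$ accepts $v_i$. We say that $h$ *ends in* $v_s$ and in $j_s$, and we put $w(h)=\sum_{i<s}a_{v_iv_s}$. The empty state $\varnothing$ has weight zero. Write $h\prec h'$ if $h$ is a proper prefix of $h'$. Consider the linear program

$$
\begin{aligned}
\max_{\boldsymbol y\ge0}\quad&\sum_hw(h)\,y_h\\
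\text{s.t.}\quad&y_\varnothing=1,\\
&\sum_{h'\succ h:\ h'\text{ ends in }z}y_{h'}\le y_h\quad\text{for every state }h\text{ and every slot or vertex }z.
\end{aligned}\tag{4}
$$

The constraints imply $y_{h'}\le y_h$ whenever $h\prec h'$.

**Algorithm:** Rounding (4) directly from the root can leave a sampled state with about $d$ competitors for its slot. Algorithm 1 rounds about $\sqrt d$ random color classes independently. This keeps the expected number of competitors constant, and two given states still share a color with probability about $1/\sqrt d$.

> **Algorithm 1: Colored rounding**
>
> 1. Solve (4) and discard the states with $y_h=0$. Set $R=\lceil\sqrt d\,\rceil$.
> 2. Give each non-empty state an independent uniform color in $[R]$. Let $\pi(h)$ be the longest non-empty proper prefix of $h$ with the same color, or $\varnothing$ if there is none.
> 3. Declare $\varnothing$ active. In order of length, if $\pi(h)$ is active, activate $h$ independently with probability $y_h/y_{\pi(h)}$.
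> 4. Each slot independently picks a uniformly random active state ending in it, if one exists, and receives the last vertex of that state.

**Theorem 3.** *Given non-negative weights and an elimination forest of depth at most $d$, Algorithm 1 is a $64\lceil\sqrt d\,\rceil$-approximation for the best placement.*

*Proof.* See Appendix E. ∎

**Complexity Analysis:** There are at most $1+n(k+1)^d$ states, with $n+k$ constraints for each. The running time is therefore polynomial for fixed $d$.

### 4.2 From Treedepth to Pathwidth and Treewidth

Even a path can have large treedepth. We reduce the depth by making copies of vertices.

A *splitting* of $\mathcal G$ is a graph whose vertices are copies of vertices of $\mathcal G$. Each edge $uv$ of $\mathcal G$ is represented at most once, by an edge of the same weight between a copy of $u$ and a copy of $v$, and there are no other edges. A slot accepts a copy if it accepts the original. Replacing copies by their originals turns a placement in the splitting into a placement in $\mathcal G$ of at least the same value.

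**Lemma 5.** *For fixed $t$ and a graph of pathwidth at most $t$, one can construct in polynomial time $O(\log n)$ splittings, with elimination forests of depth at most $16t+1$, one of which has optimum at least $\mathrm{OPT}/18$.*

*Proof.* See Appendix F. ∎

**Lemma 6.** *For all sufficiently large $t$ there is an integer $q=\Theta(\log t/\log\log t)$ with the following property. For fixed $t$ and a graph of treewidth at most $t$, one can sample in polynomial time a splitting, with an elimination forest of depth at most $q+1$, whose expected optimum is at least $q\,\mathrm{OPT}/(16t)$.*

*Proof.* See Appendix G. ∎

**Theorem 4.** *For every fixed $t\ge4$, VAC-D$k$S with non-negative weights has randomized polynomial-time approximations with the following ratios, where the implicit constants are absolute:*

1. *$O(t)$ on $t$-degenerate graphs, and hence $O(1)$ on planar graphs;*
2. *$O(\sqrt t)$ on graphs of pathwidth at most $t$;*
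3. *$O(t\sqrt{\log\log t/\log t})$ on graphs of treewidth at most $t$.*

*Proof.* The edges of a $t$-degenerate graph can be partitioned into $t$ forests, and then into $2t$ star forests. Apply Theorem 3 to each with $d=2$ and return the best solution. This proves the first claim.

For the second, do the same with the splittings of Lemma 5. For the third, Lemma 6 and Theorem 3 give the ratio $O((t/q)\sqrt q)$ when $t$ is large, and the first claim covers the remaining values of $t$. ∎

**Corollary 3.** *Unless NP $=$ RP, the optimal ratio of randomized polynomial-time algorithms for VAC-D$k$S with non-negative weights is, as the fixed width $t$ grows, $\Theta(\sqrt t)$ at pathwidth $t$ and $t/(\log t)^{\Theta(1)}$ at treewidth $t$.*

*Proof.* The upper bounds are Theorem 4. Suppose that an algorithm has a ratio strictly below one of the gaps in Section 3. On YES instances, it exceeds the corresponding NO bound with constant probability. On NO instances, it never does. This would give NP $=$ RP. ∎

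## 5 Conclusion

We showed that attribute constraints make D$k$S hard to approximate on graphs where the unconstrained problem is solvable exactly. Unless NP $=$ RP, their cost is $\Theta(\sqrt t)$ at pathwidth $t$ and nearly linear in $t$ at treewidth $t$. Two questions remain open. For treewidth, our bounds place the exponent of the logarithm only between $1/2$ and $4$. For forests and planar graphs, the optimal ratio is a constant greater than one, but we have not determined its value.

## References

- P. Agarwal, G. Cormode, Z. Huang, J. Phillips, Z. Wei, and K. Yi. Mergeable summaries. *ACM Trans. Database Syst.*, 2013.
- A. Anagnostopoulos, L. Becchetti, A. Fazzone, C. Menghini, and C. Schwiegelshohn. Spectral relaxations and fair densest subgraphs. *CIKM*, 2020.
- S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory Comput.*, 2012.
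- B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 1994.
- A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. *STOC*, 2010.
- H. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.*, 1996.
- N. Bourgeois, A. Giannakos, G. Lucarelli, I. Milis, and V. Paschos. Exact and approximation algorithms for densest $k$-subgraph. *WALCOM*, 2013.
- J. Cardinal and C. Dumeunier. Set covering problems with general objective functions. Preprint, 2008.
- P. Chalermsook, S. Das, B. Laekhanukit, and D. Vaz. Beyond metric embedding: approximating group Steiner trees on bounded treewidth graphs. *SODA*, 2017.
- Constant-factor hardness for densest $k$-subgraph from a weighted cut gap. arXiv:2612.14509, 2026.
- Z. Dvořák and J.-S. Sereni. On fractional fragility rates of graph classes. *Electron. J. Combin.*, 2020.
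- U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.
- U. Feige, G. Kortsarz, and D. Peleg. The dense $k$-subgraph problem. *Algorithmica*, 2001.
- U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 2004.
- M. Feldman and R. Izsak. Constrained monotone function maximization and the supermodular degree. *APPROX*, 2014.
- N. Garg, G. Konjevod, and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms*, 2000.
- E. Halperin, G. Kortsarz, R. Krauthgamer, A. Srinivasan, and N. Wang. Integrality ratio for group Steiner trees and directed Steiner trees. *SIAM J. Comput.*, 2007.
- E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. *STOC*, 2003.
- N. Kinnersley. The vertex separation number of a graph equals its path-width. *Inform. Process. Lett.*, 1992.
- Q. Lu, N. D. Sidiropoulos, and A. Konar. The vertex-attribute-constrained densest $k$-subgraph problem. arXiv:2508.06655, 2025.
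- R. Lyons. Random walks, capacity and percolation on trees. *Ann. Probab.*, 1992.
- P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. *STOC*, 2017.
- A. Miyauchi, T. Chen, K. Sotiropoulos, and C. Tsourakakis. Densest diverse subgraphs: how to plan a successful cocktail party with diversity. *KDD*, 2023.
- J. I. Munro and M. Paterson. Selection and sorting with limited storage. *Theoret. Comput. Sci.*, 1980.

## A Proof of Lemma 2

Every edge joins a terminal to one of its internal ancestors. Hence the graph is bipartite, and the prefix forest is an elimination forest of depth $T+1$.

We use the same forest for a tree decomposition. The bag at a vertex of level $i$ consists of the vertices on its root path whose levels lie in $\mathcal B_i(\omega)$. This is well defined by property 1 of Definition 2. The bag at a terminal consists of the terminal and its neighbors.

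Every edge lies in a terminal bag, and every vertex lies in its own bag. By properties 2 and 3, if a vertex lies in the bag of a proper descendant, it also lies in the bag of that descendant's parent. So the bags containing it form a subtree. Joining the trees arbitrarily gives a tree decomposition. Since $\ell$ is at most the memory, so is the width.

Because $2\le\kappa\le|\mathcal U|$, we have $k\le Q+2^N\sum_{i\le T}\kappa^i\le3Q$.

In the YES case, select all internal vertices whose sets belong to the partition. Level $i$ has exactly $2^{N_i}\kappa^i$ of them. In the group $(\omega,\boldsymbol u)$, select the terminal whose $i$-th set is the part containing $u_i$, for every $i$. All its $\ell$ neighbors are selected. This gives $\ell Q$ edges, which is the maximum possible.

For a general feasible set, consider the selected terminal of the group $(\omega,\boldsymbol u)$. All its ancestors are visible. If none is selected, the terminal contributes no edge. Otherwise, its deepest selected ancestor $v$ belongs to $\mathcal Y$, and the terminal contributes exactly $|\operatorname{tr}(v)\cap\mathcal B_*(\omega)|$ edges. Summing over the groups gives (3). ∎

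## B Proof of Lemma 3

Fix $\omega$, and keep only the internal vertices whose bit strings agree with it. Add an unselected root $o$ at level zero. A vertex $v$ of level $i<T$ has one child $vS$ for each $S\in\mathcal S$. Give each vertex of level $i$ the mass $\mu(v)=\kappa^{-i}$, and let $m(\omega)$ be the total selected mass. By (2), $\mathbb E\,m(\omega)=T$.

Say that a vertex $v$ of level $i$ *succeeds* if it has a descendant $(S_1,\dots,S_{i'})$, possibly itself, whose trace has size at least $d$ and which satisfies $u_j\in S_j$ for $i<j\le i'$. This event depends only on $u_{i+1},\dots,u_T$. Let $p(v)$ be its probability, and put

$$
\bar p(v)=\frac1\kappa\sum_{S\in\mathcal S}p(vS),
$$

with $\bar p(v)=0$ at level $T$. The probability in the lemma, conditioned on $\omega$, is $p(o)$.

**One level.** Suppose that $|\operatorname{tr}(v)|<d$. If $i=T$, then $p(v)=0$. Otherwise, condition on $u_{i+2},\dots,u_T$. This determines the family $\mathcal S'$ of sets $S$ for which $vS$ succeeds. The vertex $v$ succeeds exactly when $\mathcal S'$ covers $u_{i+1}$, and $u_{i+1}$ is still uniform. The function

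$$
\psi(x)=\min\{x,\ 1-e^{-x}+\epsilon\}
$$

is increasing and concave. The union bound, the NO condition and Jensen's inequality give

$$
p(v)\le\mathbb E\,\psi(|\mathcal S'|/\kappa)\le\psi(\bar p(v)). \tag{5}
$$

It follows that

$$
\bar p(v)\ge p(v)\qquad\text{and}\qquad\bar p(v)\ge p(v)+\tfrac12p(v)^2-2\epsilon. \tag{6}
$$

If $p(v)\le\epsilon$, the second inequality follows from the first. Otherwise, it follows from (5) and $-\ln(1-z)\ge z+z^2/2$ with $z=p(v)-\epsilon$.

**Successive selected vertices.** For $j\in[d]$, let $\mathcal A_j$ be the set of selected vertices whose traces have size $j$. Put

$$
m_j=\sum_{v\in\mathcal A_j}\mu(v),\qquad F_j=\sum_{v\in\mathcal A_j}\mu(v)p(v).
$$

Then $F_j\le m_j$ and $\sum_jm_j\le m(\omega)$. We may assume that every $m_j$ is positive, since otherwise $p(o)=0$.

The quantity $\mu(v)\bar p(v)$ is the sum of $\mu p$ over the children of $v$. Apply the first inequality in (6) repeatedly at unselected vertices, stopping at the next selected vertex on each path. This gives $p(o)\le F_1$. Since no member of $\mathcal A_j$ is an ancestor of another, it also gives

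$$
\sum_{v\in\mathcal A_j}\mu(v)\bar p(v)\le F_{j+1}\qquad(j<d).
$$

The second inequality in (6) and the Cauchy–Schwarz inequality now yield

$$
F_{j+1}\ge F_j+\frac{F_j^2}{2m_j}-2\epsilon m_j. \tag{7}
$$

**Solving the recurrence.** Let $G_j=F_j-2\epsilon\sum_{i=j}^dm_i$, and suppose that $G_1>0$. By (7), $G_{j+1}\ge G_j+F_j^2/(2m_j)$. Hence $0<G_j\le F_j\le m_j$ for all $j$, and $G_{j+1}\ge G_j+G_j^2/(2m_j)$. Therefore

$$
\frac1{G_j}-\frac1{G_{j+1}}\ge\frac1{2m_j+G_j}\ge\frac1{3m_j}.
$$

Summing, and using $1/G_d\ge1/m_d$ and the Cauchy–Schwarz inequality, we obtain

$$
\frac1{G_1}\ge\sum_{j=1}^d\frac1{3m_j}\ge\frac{d^2}{3m(\omega)}.
$$

Thus $G_1\le3m(\omega)/d^2$, which also holds if $G_1\le0$. Since $2\epsilon\le1/d^2$,

$$
p(o)\le F_1\le G_1+2\epsilon\,m(\omega)\le\frac{4m(\omega)}{d^2}.
$$

Averaging over $\omega$ completes the proof. ∎

## C Proof of Lemma 4

Fix a feasible set. For an internal vertex $v$ and a block $\mathcal I$, let $\eta_{\mathcal I}(v)=|\operatorname{tr}(v)\cap\mathcal W_{\mathcal I}|$. We claim that, with probability at least $1-1/\ell$,

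$$
\eta_{\mathcal I}(v)\le\Big(1+\frac1H\Big)\frac{\eta_{\mathcal I'}(v)+\eta_{\mathcal I''}(v)}2+3H^2 \tag{8}
$$

for every $v\in\mathcal Y$ and every block $\mathcal I$ of positive height, where $\mathcal I'$ and $\mathcal I''$ are its halves.

First fix $\mathcal I$ and a selected vertex $v$ of level $i\le\max\mathcal I$. The trace of $v$ is a fixed set. Condition on $\boldsymbol u$ and on all bits except the $\ell$ bits owned by $\mathcal I$. Since $\mathcal I\not\subseteq[i-1]$, this determines whether $v$ is visible. It also determines the winners of both halves.

Under this conditioning, $\eta_{\mathcal I}(v)$ is a sum of $\ell$ independent Bernoulli variables with total mean $\zeta=(\eta_{\mathcal I'}(v)+\eta_{\mathcal I''}(v))/2$. For $\delta=1/H$,

$$
\mathbb E\,e^{\delta\eta_{\mathcal I}(v)}\le e^{(e^\delta-1)\zeta}\le e^{\delta(1+\delta)\zeta}.
$$

By Markov's inequality, (8) fails with conditional probability at most $e^{-3H}\le\ell^{-6}$. The probability that $v$ is visible and violates (8) is therefore at most $\ell^{-6}\Pr[v\in\mathcal Y]$.

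There are fewer than $\ell^2$ blocks of positive height. By (2), the total failure probability over all these pairs $(\mathcal I,v)$ is at most $\ell^2\cdot T\cdot\ell^{-6}=1/\ell$.

Now suppose that $v\in\mathcal Y$ has level greater than $\max\mathcal I$. If it has no selected ancestor of level at most $\max\mathcal I$, then $\eta_{\mathcal I}(v)=0$. Otherwise, its deepest such ancestor belongs to $\mathcal Y$ and has the same trace inside $\mathcal I$. So (8) for $v$ follows from (8) for that ancestor. This proves the claim.

By Lemma 3 with $d=2\ell^2$, all vertices of $\mathcal Y$ have traces of size less than $2\ell^2$, except with probability at most $1/\ell$. Suppose that this event and (8) both hold, and fix $v\in\mathcal Y$. Let $\bar\eta_s$ be the average of $\eta_{\mathcal I}(v)$ over the blocks of height $s$. There are $\ell^2$ blocks of height zero, so

$$
\bar\eta_0=\frac{|\operatorname{tr}(v)|}{\ell^2}<2,\qquad\bar\eta_s\le\Big(1+\frac1H\Big)\bar\eta_{s-1}+3H^2.
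$$

Consequently,

$$
|\operatorname{tr}(v)\cap\mathcal B_*(\omega)|=\bar\eta_H\le e(2+3H^3).
$$

The two exceptional events have total probability at most $2/\ell$, and on them the intersection has size at most $\ell$. The expectation in (3) is thus at most $2+e(2+3H^3)$. This is at most $10H^3$ because $H\ge2$. ∎

## D Proof of Corollary 2

Use the full schedule with $T=2$. The graph has treewidth at most two and is therefore planar. In the YES case, $\mathrm{OPT}=2Q$.

In the NO case, fix a feasible set. Let $x\in[0,1]$ be the fraction of the selected level-two vertices whose parents are selected. We use the notation of Appendix B.

- For $d=1$, we have $\bar p(o)\le1+(1-x)$, so (5) gives $p(o)\le\psi(2-x)$.
- For $d=2$, only the $\kappa$ selected level-one vertices can succeed. The average of $\bar p$ over them is $x$. By (5) and concavity, $p(o)\le\psi(\psi(x))$.

By (3), the value is at most $(f(x)+3\epsilon)Q$, where

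$$
f(x)=2-e^{x-2}-\exp(e^{-x}-1).
$$

The function $f$ is concave, with $f(3/4)<1.124$ and $-0.008<f'(3/4)<0$. Its tangent at $3/4$ shows that $f<1.13$ on $[0,1]$. For small $\epsilon$, the gap is at least $2/(1.13+3\epsilon)>7/4$. ∎

## E Proof of Theorem 3

**Validity of the relaxation.** Take an optimal placement in which no vertex is repeated. For each placed vertex $v$, set $y_h=1$ for the state $h$ that lists the placed vertices on the root path of $v$, with their slots. Set $y_\varnothing=1$ and all other variables to zero.

The states with value one are closed under taking prefixes, and at most one of them ends in any given slot or vertex. Thus (4) is satisfied. Each induced edge is counted once, at its lower endpoint, so the value of (4) is at least $\mathrm{OPT}$.

**Counting competitors.** Fix a state $h$ with $y_h>0$ and a non-empty proper prefix $f$ of $h$. Let $E_{f,h}$ be the event that $h$ is active and has the same color as $f$. On this event, $f$ is also active.

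For every coloring, the activation probabilities along $h,\pi(h),\pi(\pi(h)),\dots$ multiply to $y_h$. Hence $\Pr[E_{f,h}]=y_h/R$. For the same reason, conditioning on $E_{f,h}$ affects the colors only by making those of $f$ and $h$ equal.

Define three counts:

- $Z_1$ is the number of active states other than $f$ that end in the last slot of $f$;
- $Z_2$ is the number of active states other than $h$ that end in the last slot of $h$;
- $Z_3$ is the number of active states other than $h$ that end in the last vertex of $h$.

Slots and vertices do not repeat within a state. So a state $h'$ that can contribute to one of these counts is neither a prefix nor an extension of $h$.

Given the colors, and given that $h$ is active, such a state $h'$ is active with probability $y_{h'}/y_b$. Here $b$ is the longest non-empty common prefix for which $b$, $h$ and $h'$ all have the same color, or $b=\varnothing$ if there is none. Given $E_{f,h}$, a particular non-empty common prefix has this color property with probability $1/R$ if it is $f$, and $1/R^2$ otherwise.

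For each fixed $b$, including $\varnothing$, the constraints in (4) bound the sum of $y_{h'}/y_b$ over the relevant states $h'\succ b$ by one. Therefore

$$
\mathbb E[Z_i\mid E_{f,h}]\le1+\frac1R+\frac d{R^2}\le3,\qquad i=1,2,3. \tag{9}
$$

**Collecting edges.** Let $uv$ be an edge, with $u$ an ancestor of $v$. Let $h$ range over the remaining states that contain $u$ and end in $v$, and let $f$ be the prefix of $h$ ending in $u$. For each active $h$, the number of active states ending in $v$ is $1+Z_3$. Hence

$$
\mathbf 1[u\text{ and }v\text{ are placed}]\ge\sum_h\frac{\mathbf 1[E_{f,h}]\;\mathbf 1[f\text{ and }h\text{ are picked}]}{1+Z_3}.
$$

The states $f$ and $h$ end in different slots. Given the colors and the active states, on $E_{f,h}$ both are picked with probability $1/((1+Z_1)(1+Z_2))$.

The function $\prod_{i=1}^3(1+z_i)^{-1}$ is convex and decreasing on the non-negative orthant. By Jensen's inequality and (9), the term for $h$ has expectation at least $y_h/(64R)$. Multiplying by $a_{uv}$ and summing over the edges, the expected value is at least

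$$
\frac1{64R}\sum_hw(h)y_h\ge\frac{\mathrm{OPT}}{64R}.\qquad∎
$$

## F Proof of Lemma 5

Pathwidth equals the vertex separation number (Kinnersley, 1992). We can therefore number the vertices $1,\dots,n$ so that, for every $v$, at most $t$ vertices $u<v$ have a neighbor numbered $v$ or higher. For fixed $t$, such an order can be computed in polynomial time (Bodlaender, 1996). Assume $n\ge2$.

**One splitting.** Suppose that each vertex $v$ has a positive integer length $\nu_v$, and let $\Sigma=\sum_v\nu_v$. Divide $\{0,\dots,\Sigma-1\}$ into consecutive cells of these lengths, in vertex order.

If $u$ has a later neighbor, let $\mathcal J_u$ be the union of the cells from $u+1$ through its last neighbor. Every point lies in at most $t$ of these intervals.

Cover each $\mathcal J_u$ by two consecutive dyadic intervals of the same length, namely the least power of two that is at least $|\mathcal J_u|$. Create one *core copy* of $u$ for each of the two. The total length of the intervals of all core copies is at most $4t\Sigma$.

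Call $v$ *good* if its cell has a point $x_v$ lying in the intervals of at most $16t$ core copies, and *bad* otherwise. By Markov's inequality, the bad vertices have total length at most $\Sigma/4$.

Create one *leaf copy* of each good vertex $v$. For every neighbor $u<v$, join it to the unique core copy of $u$ whose interval contains $x_v$. Delete the core copies whose intervals contain none of the points $x_v$. The result is a splitting.

Any two dyadic intervals are nested or disjoint. Ordering the core copies by inclusion, with a fixed order among equal intervals, gives a forest in which the copies containing a given point form a root path. Attach each leaf copy to the end of the path for its point, or make it a root if that path is empty. This is an elimination forest of depth at most $16t+1$.

Take an optimal placement without repetitions. Replace each placed vertex by an independent uniform choice among its at most three copies, dropping vertices with no copy. Every induced edge whose later endpoint is good survives with probability at least $1/9$.

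**Choosing the lengths.** Start with $\nu_v=1$ and run $M=\lceil9\ln n\rceil$ rounds. In each round, build the splitting above and then double the lengths of the bad vertices. The final total length is at most

$$
n(5/4)^M\le2^{M/2},
$$

which is polynomial in $n$. No vertex can therefore be bad in more than $M/2$ rounds.

By averaging, in some round the edges with a good later endpoint carry at least half of the weight induced by the optimal placement. The splitting of that round has optimum at least $\mathrm{OPT}/18$. ∎

## G Proof of Lemma 6

Compute a tree decomposition of width at most $t$ (Bodlaender, 1996), and complete each bag to a clique. The resulting chordal graph has an order in which the earlier neighbors of each vertex $v$ form a clique $\mathcal K(v)$ of size at most $t$. Color this chordal graph properly with $t+1$ colors.

Let $M=\lfloor t^{1/3}\rfloor$, and let $q$ be the largest integer with $(4q^2)^q\le M$. Then $q=\Theta(\log t/\log\log t)$.

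**The splitting.** Draw $M$ ordered lists, each consisting of $q$ independent uniform colors. If any color is drawn twice, discard all the lists. This has probability at most $(Mq)^2/t=o(1)$ as $t\to\infty$. Every color that is not in a list then forms a list of length one.

Create a *core copy* of each vertex $u$. If the color of $u$ immediately follows a color $c$ in its list, and $\mathcal K(u)$ contains a vertex of color $c$, make the core copy of that unique vertex its parent. Otherwise, make it a root. This forest has depth at most $q$, and every parent precedes its children in the vertex order.

For each $v$ and each $u\in\mathcal K(v)$ whose color ends a list, attach a *leaf copy* of $v$ below the core copy of $u$. Join it to those of its ancestors that are copies of neighbors of $v$ in $\mathcal G$.

An edge can be represented only at a leaf copy of its later endpoint. Different leaf copies of the same vertex use different lists. Hence this is a splitting, with an elimination forest of depth at most $q+1$.

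**Its optimum.** Let $\mathcal X$ be an optimal set. For $v\in\mathcal X$, put

$$
W_v=\sum_{u\in\mathcal K(v)\cap\mathcal X}a_{uv},
$$

so that $\sum_{v\in\mathcal X}W_v=\mathrm{OPT}$. Suppose that $W_v>0$. We claim that, for large $t$, with probability at least $1/2$ some leaf copy of $v$ has weight at least $qW_v/(2t)$ to the core copies of $\mathcal X$. There are two cases.

- **Some $u\in\mathcal K(v)\cap\mathcal X$ has $a_{uv}\ge qW_v/t$.** With probability $1-o(1)$, the color of $u$ forms a list of length one. The leaf copy of $v$ below $u$ then suffices.

- **There is no such $u$.** Call $u\in\mathcal K(v)\cap\mathcal X$ *heavy* if $a_{uv}\ge W_v/(2t)$. The heavy vertices carry at least half of $W_v$, so there are at least $t/(2q)$ of them. Each $q$-subset of them, written in increasing vertex order, gives a different sequence of colors. There are at least $(t/(2q^2))^q$ such subsets, so a random list equals one of these sequences with probability at least
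$$
\Big(\frac{t}{2q^2(t+1)}\Big)^q\ge(4q^2)^{-q}\ge\frac1M.
$$
With probability at least $1-1/e-o(1)$, some list does so and the lists are not discarded. Let $u_1<\dots<u_q$ be the corresponding heavy vertices. Since $\mathcal K(v)$ is a clique, $u_{i-1}\in\mathcal K(u_i)$ for each $i>1$. Their core copies therefore form a root path, and the leaf copy of $v$ below $u_q$ is joined to all of them.

This proves the claim.

Finally, let each $v\in\mathcal X$ independently use its slot for its core copy or for its best leaf copy, with probability $1/2$ each. If it has no leaf copy, it uses its core copy. Each edge from a best leaf copy to a core copy of $\mathcal X$ survives with probability at least $1/4$. The expected optimum of the splitting is thus at least

$$
\frac12\cdot\frac14\cdot\frac q{2t}\sum_{v\in\mathcal X}W_v=\frac{q}{16t}\,\mathrm{OPT}.\qquad∎
$$
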